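# Learning a Circuit by Manipulating Wires: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which ways of manipulating internal wires make a deterministic circuit learnable when only its output wire is observed. Fix a finite alphabet and a set $\Phi$ of maps on it that contains the identity. In an experiment, the learner chooses the inputs and applies a map from $\Phi$ to each wire. We prove a dichotomy governed by an explicit combinatorial condition on $\Phi$. If the condition holds, then circuits of constant fan-in and any depth, with wires listed in topological order, are exactly learnable in polynomial time with experiments and equivalence queries. If it fails, then every Boolean circuit can be randomly compiled into one of constant fan-in on which experiments can be simulated, with negligible error, by membership queries. In that case there is no polynomial time learner if one-way functions exist.

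For Boolean circuits the order need not be given, and the condition says that $\Phi$ contains a constant map. Thus knockouts, which force wires to 0, suffice together with equivalence queries to learn all Boolean circuits of constant fan-in. We also consider injections that fail independently with a known probability $\delta$, again with equivalence queries. Circuits of constant fan-in $k$ are learnable from injections of all values when $\delta<1/k$. For circuits that are monotone apart from negated inputs, knockouts suffice when $\delta<1/k$ and, if one-way functions exist, do not suffice when $\delta>1/k$. Finally, the positive half of the dichotomy extends to synchronous circuits with cycles.

## 1 Introduction

We study the learning of circuits by a learner that can interfere with internal wires but sees only the output wire. Our main result classifies every deterministic way of interfering with a wire according to whether it makes learning tractable.

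Circuits are cryptographically hard to learn from their input-output behavior [15, 18]. Motivated by gene disruption and overexpression experiments [1], Angluin, Aspnes, Chen and Wu [5] introduced value injection queries, in which the learner fixes any set of wires to values of its choice. They asked how far control of a network can replace observation of it. They showed that with these queries and counterexamples, circuits of constant fan-in and any depth are learnable in polynomial time. Later work treated large alphabets and more general gates [4], and probabilistic circuits of logarithmic depth [3]. The last of these papers also introduced function injection queries, which apply arbitrary maps to wires.

These algorithms assume that every value can be placed on a wire, and that the attempt always succeeds. An experimenter often has less. A gene may be easy to delete and hard to activate. A fault attack may reset or flip a bit without being able to set it. Ablation silences a neuron and does nothing else. This leads to the question we address: *Which kinds of control make circuits learnable?*

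We let the learner's powers be an arbitrary set $\Phi$ of maps from the alphabet to itself. For deterministic circuits whose wires are listed in topological order, we show that there are only two possibilities. Either all circuits of constant fan-in are learnable in polynomial time with experiments and equivalence queries, or there are circuits of constant fan-in on which experiments are no better than membership queries. The boundary is not where one might expect. A single constant suffices on a Boolean alphabet, but not on an alphabet of three symbols. Arbitrary permutations suffice on three symbols, but not on two. The ability to erase any proper subset of the data symbols on a wire is useless, although it lets the learner test the value of any wire that affects the output.

For Boolean circuits, and more generally for sets of constant maps, we remove the assumption that an order is given. In particular, the learnability of constant fan-in Boolean circuits established in [5] survives when the learner can inject only 0. We then allow injections to fail. For circuits of fan-in $k$ that are monotone apart from negated inputs, unreliable knockouts have a sharp computational threshold at failure probability $1/k$, assuming one-way functions exist.

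We also treat the synchronous model of [5], in which circuits may have cycles. There, time supplies the order that our general algorithm needs.

## 2 The Model

### 2.1 Circuits

Let $\Sigma$ be a fixed finite alphabet containing the symbols 0 and 1. A *circuit* $C$ has $n$ *inputs* and $N$ *wires* $w_1,\dots,w_N$. Each wire has a *gate*, which is a deterministic function of the wire's *parents*. A parent is an input or another wire. The *fan-in* of $C$ is the largest number of parents of a wire, and $w_N$ is the output wire. Until Section 8, the parent relation is acyclic.

The circuit is *ordered* if every parent of $w_i$ is an input or a wire $w_j$ with $j<i$. A Boolean circuit is a *De Morgan circuit* if every gate is monotone in those parents that are not inputs. This class includes AND/OR circuits over literals, so it contains polynomial size circuits for every function that has polynomial size circuits.

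The learner knows $n$, $N$, the output wire and a bound $k$ on the fan-in. It knows neither the parents nor the gate of any wire.

### 2.2 Manipulations

A *repertoire* is a set $\Phi$ of maps $\Sigma\to\Sigma$ that contains the identity. It need not be closed under composition. A $\Phi$-*experiment* is a pair $(x,s)$, where $x\in\Sigma^n$ and $s$ assigns a map $s_w\in\Phi$ to each wire $w$.

In the experiment, input $p$ *delivers* $x_p$. A wire $w$ *computes* the value $c$ obtained by applying its gate to the values its parents deliver, and it *delivers* $s_w(c)$. As in [5], all gates that read a wire see the same value. We write $C(x,s)$ for the value delivered by $w_N$, and $C(x)$ for this value when every $s_w$ is the identity. We write $s|_{w=\varphi}$ for $s$ with the map on $w$ changed to $\varphi$.

Applying a constant map is an *injection*, and injecting 0 is a *knockout*. A wire with the identity map is *free*. Value injection queries correspond to the repertoire of the identity and all constant maps.

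An injection is $\delta$-*unreliable* if it fails with probability $\delta$, leaving the wire free. Failures are independent across wires and experiments, and they are not reported. The learner knows $\delta$, and inputs are always set reliably.

### 2.3 Queries

The learner may choose an experiment and receive its output. A *membership query* is an experiment in which all wires are free. In an *equivalence query* the learner proposes a hypothesis $h$, which may be any polynomial size program with polynomial running time. Unless $h(x)=C(x)$ for all $x$, it receives a *counterexample* $x$ with $h(x)\ne C(x)$.

### 2.4 The Problem

A class is *exactly learnable* with a given kind of experiment if such experiments and equivalence queries suffice to find a hypothesis that agrees with $C(x)$ for all $x$.

Our negative results have the following form. Let $F$ be a Boolean circuit on $n$ inputs with $r$ AND/OR gates of fan-in two over literals, and let $\lambda$ be a security parameter. We extend $F$ to $\Sigma^n$ by reading every symbol other than 1 as 0. A kind of experiment is *useless* for a class of circuits if there are a randomized *compiler* and a *simulator*, both running in time polynomial in $n,r,\lambda$, such that:

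1. The compiler turns $F$ into a circuit $C$ of the class, whose number of wires depends only on $n,r,\lambda$. Except with probability $2^{-\lambda}$, we have $C(x)=F(x)$ for all $x$.
2. The simulator knows only $n,r,\lambda$, and answers each experiment using one membership query to $F$. For every learner that makes $q$ adaptive experiments, the simulated and real transcripts have statistical distance at most $q2^{-\lambda}$.

**Proposition 1.** *A class that is exactly learnable in polynomial time with some kind of experiment is PAC learnable in polynomial time with those experiments. If the experiments are useless for the class and one-way functions exist, then it is not PAC learnable in polynomial time with them.*

*Proof.* The first claim is the standard replacement of equivalence queries by random examples [2]. For the second, one-way functions yield pseudorandom functions with polynomial size circuits [12, 13]. Compile such a function with $\lambda=n$. A PAC learner for the uniform distribution on $\{0,1\}^n$, run against the simulator, uses only membership queries. It predicts the function at a fresh random point with probability at least $2/3$. This distinguishes the function from a random one. □

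## 3 Result summary

Let $S\subseteq\Sigma$ be nonempty. Two maps in $\Phi$ are $S$-*linked* if they agree on at least one element of $S$. Let $\Phi_S$ be the connected component of the identity under this relation. For $a\in S$, let
$$R_S(a)=\{\varphi(a):\varphi\in\Phi_S\}.$$
A map $\varphi$ *neutralizes* $S$ if $\varphi\in\Phi_S$ and
$$\varphi(b)\in R_S(a)\quad\text{for all } a,b\in S.$$
The repertoire is *decisive* if every nonempty $S\subseteq\Sigma$ has a neutralizer.

To interpret this, suppose that a wire computes an unknown value $a\in S$, and that we try all the maps of $\Phi_S$ on it. If the output changes, then it changes between two linked maps, and a value on which they agree is ruled out. If it does not change, then all values in $R_S(a)$ are interchangeable with $a$ in this experiment. The image of $S$ under a neutralizer lies in $R_S(a)$, whichever value $a$ is.

**Theorem 2.** *Let $\Phi$ be a repertoire on a finite alphabet $\Sigma$.*

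1. *If $\Phi$ is decisive, then for every constant $k$, ordered circuits of fan-in $k$ and any depth are exactly learnable in polynomial time with $\Phi$-experiments.*
2. *If $\Phi$ is not decisive, then $\Phi$-experiments are useless for ordered circuits of fan-in $|\Sigma|^2+3$.*

Section 4 proves the second part and Section 5 proves the first. Sections 6, 7 and 8 treat circuits with no given order, unreliable injections and cycles. Table 1 lists the results.

Table 1: Summary of results. Learning algorithms use equivalence queries, and $k$ is a constant.

| Manipulations | Circuits | Order given | Result | Reference |
|---|---|---|---|---|
| Not decisive | Fan-in $\lvert\Sigma\rvert^2+3$ | Yes | Useless | Theorem 6 |
| Knockouts, $\delta>1/k$ | De Morgan, fan-in $k$ | Yes | Useless | Theorem 7 |
| Decisive | Fan-in $k$ | Yes | Poly-time | Theorem 11 |
| All constants but one | Fan-in $k$ | No | Poly-time | Theorem 14 |
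| Knockouts | AND/NOR/NOT, any fan-in | No | Poly-time | Theorem 14 |
| All constants, $\delta<1/k$ | Fan-in $k$ | No | Poly-time | Theorem 17 |
| Knockouts, $\delta<1/k$ | De Morgan, fan-in $k$ | No | Poly-time | Theorem 17 |
| Decisive | Synchronous, fan-in $k$ | No | Poly-time | Theorem 18 |

We do not know whether the order can be dispensed with for every decisive repertoire. We also leave open the critical case $\delta=1/k$, and unreliable injection of all values when $\delta>1/k$.

### 3.1 Examples

**Proposition 3.**

1. *The identity together with the constants in $K\subseteq\Sigma$ is decisive if and only if $|\Sigma\setminus K|\le1$.*
2. *A permutation group $G$ is decisive if and only if, for all $a,b$, the subgroup generated by the stabilizers $G_a$ and $G_b$ moves $a$ to $b$. So the symmetric group on at least three symbols is decisive, and the group of additive shifts is not.*
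3. *A Boolean repertoire is decisive if and only if it contains a constant.*
4. *On a linearly ordered alphabet, the clipping maps $a\mapsto\min(a,c)$ form a decisive repertoire.*
5. *Let $\Sigma=D\cup\{\bot\}$ with $|D|\ge2$. Let $e_T$ send $T\subseteq D$ to $\bot$ and fix all other symbols. The maps $e_T$ with $T\ne D$ are not decisive, but adding $e_D$ makes them decisive.*

*Proof.* The identity neutralizes every singleton. A map in $\Phi_S$ that is constant on $S$ neutralizes $S$. Enlarging a repertoire preserves decisiveness.

(1) If $c\in S\cap K$, the constant $c$ is linked to the identity. If $S\cap K=\emptyset$, then $\Phi_S$ contains only the identity, which neutralizes $S$ only when $|S|=1$.

(2) Here $\Phi_S$ is the subgroup generated by the $G_a$ with $a\in S$, and $R_S(a)$ is the orbit of $a$ under it. A neutralizer exists exactly when $S$ lies in one orbit. If this holds for all pairs, it holds for all $S$.

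(3) This follows from (1) and (2).

(4) Clipping at $\min S$ is linked to the identity and is constant on $S$.

(5) For $S=D$ we have $R_S(a)\subseteq\{a,\bot\}$, so only $e_D$ can neutralize $D$. Now suppose $e_D$ is present and $|S|\ge2$. Choose $a\in S\cap D$. The identity is linked to $e_{\{a\}}$, which is linked to the constant map $e_D$. □

### 3.2 Relation to tamper-resilient circuits

Cryptographers study the same experiments from the defender's side. Ishai, Prabhakaran, Sahai and Wagner [14] protect circuits against unlimited reset attacks, using memory that is erased when an attack is detected. Faust, Pietrzak and Venturi [9] handle attacks that fail with probability $\delta$, using tamper-proof gadgets and allowing some leakage. Genkin et al. [10] protect against additive attacks using randomness. In the other direction, safe-error attacks [19] infer a value from whether a fault changes the output, and Gennaro et al. [11] use this idea to show the need for self-destruction when memory can be rewritten.

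These papers treat particular families of attacks. Theorem 2 classifies all repertoires, for circuits with no memory, no random gates and no protected components. Our negative results use the convention of [5] that a wire has one value for all its readers. They do not cover attacks on separate branches of a wire.

## 4 Which Experiments Are Useless?

Both negative results use a network that computes correctly although most of its gates are disabled. It follows von Neumann's method of redundant bundles [16]. Branching conditions like the one below are familiar from noisy computation [8].

### 4.1 A network that survives closed gates

Consider a Boolean network in which each gate is *open* or *closed*. An open gate delivers what it computes, and a closed gate delivers 0. In a $\delta$-*pattern*, the gates are open independently, each with its own probability of at least $\delta$. Fix $k$ and $\delta$ with $\mu=k\delta>1$.

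A *collector* on $m$ source wires is a tree of OR gates in which each bottom gate copies one source. A source *reaches* a gate if a path of open gates leads from the source up to and including that gate. The collector is *complete* if every source reaches the root, and *dead* if none does.

**Lemma 4.** *There is $\rho=\rho(k,\delta)>0$ such that for every $m\ge2$ there is a collector of fan-in $k$ and size $m^{O(1)}$ with the following properties. Under any $\delta$-pattern it is complete with probability at least $\rho$, and it is complete or dead with probability at least $1-1/(2m)$.*

*Proof.* Let $\ell=\lceil\log_k m\rceil$ and $h_1=\lceil\log_\mu(2km\ln 2m)\rceil$. Take a complete $k$-ary tree with levels $0,\dots,h_0+h_1+\ell$, where $h_0$ is chosen below. Let each subtree rooted at level $h_0+h_1$ copy every source. Call a gate *live* if it and all gates above it are open, and let $Z_j$ count the live gates at level $j$.

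The number of live gates $i$ levels below a given live gate dominates generation $i$ of a branching process with offspring distribution $\mathrm{Bin}(k,\delta)$. That generation has mean $\mu^i$ and second moment at most $\mu^{2i}\mu/(\mu-1)$. By the Paley–Zygmund inequality, the number is at least $\mu^i/2$ with probability at least $p=(\mu-1)/(4\mu)$.

A given source reaches a live gate at level $h_0+h_1$ with probability at least $\delta^\ell\ge1/(km)$. It therefore misses all of $\mu^{h_1}/2$ such gates with probability at most $1/(2m)$. Hence each live gate at level $h_0$ is reached by all $m$ sources with probability at least $p/2$, independently of the others. Since $\Pr[Z_{h_0}>0]\ge\delta p$, we may take $\rho=\delta p^2/2$.

Let $\theta=1-p/2$ and $G_j=\mathbb E[\theta^{Z_j}\mathbf 1_{Z_j>0}]$. The collector is neither complete nor dead with probability at most $G_{h_0}$. Choose a constant $c$ with $\theta^{\mu^c/2}\le1/4$. Given $Z_j=z\ge1$, the expectation of $\theta^{Z_{j+c}}$ is at most
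$$(1-3p/4)^z\le\gamma\,\theta^z,\qquad\text{where }\gamma=(1-3p/4)/\theta<1.$$
Thus $G_{j+c}\le\gamma G_j$, and some $h_0=O(\log m)$ gives $G_{h_0}\le1/(2m)$. The tree has depth $O(\log m)$ and hence polynomial size. □

We now build a network $H$ from $F$. It consists of *bundles* of $m$ gates, joined by collectors.

- Each of the $2n$ literals has a bundle, whose gates read the input and compute the literal.
- Each gate of $F$ has a bundle. Every member applies the operation of that gate to two private collectors, one on the bundle of each operand.
- The bundle of the output gate of $F$ is followed by a *tail* of $\lambda+1$ bundles. Every member of a tail bundle is the root of a private collector on the preceding bundle. Each tail bundle stands for the output of $F$.

There are $B=2n+r+\lambda+1$ bundles, and we set $m=\lceil(\lambda+1+\ln B)/(\delta\rho^2)\rceil$. A pattern is *good* if every bundle has an open member whose collectors, if any, are complete.

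**Lemma 5.** *A $\delta$-pattern is good with probability at least $1-2^{-\lambda-1}$. Under a good pattern, on every input, a bundle delivers at least one 1 if and only if the corresponding node of $F$ has value 1.*

*Proof.* The members of a bundle qualify independently, each with probability at least $\delta\rho^2$. So the pattern fails to be good with probability at most $Be^{-\delta\rho^2m}\le2^{-\lambda-1}$.

The second claim follows by induction on the bundles. If a node has value 0, monotonicity shows that its bundle delivers only zeros. If it has value 1, then a qualifying member delivers 1, because a complete collector delivers the OR of its sources. □

### 4.2 Repertoires that are not decisive

The compiler has three parts. Secret encodings turn the maps in $\Phi_S$ into random closings of gates, as secret randomness does against an oblivious jammer [6]. An exit chain passes on only the value $F(x)$. A guard chain, modeled on the gadget chain of [5], blocks the output if any map outside $\Phi_S$ is used before it.

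**Theorem 6.** *If $\Phi$ is not decisive, then $\Phi$-experiments are useless for ordered circuits of fan-in $|\Sigma|^2+3$.*

*Proof.* Let $S$ have no neutralizer, and write $R$ for $R_S$. Build $H$ with $\delta=1/|S|^2$ and fan-in $|S|^2+1$.

*Hidden wires.* Each gate of $H$ becomes a wire $w$ with an independent key $(a_w,b_w)$, uniform in $S\times S$. The wire computes $b_w$ when its Boolean gate has value 1, and $a_w$ otherwise. Other gates *read* $w$ as 1 exactly when it delivers a value outside $R(a_w)$.

Suppose $s_w\in\Phi_S$. Then a 0 on $w$ is always read as 0, and a 1 is read as 1 exactly when $s_w(b_w)\notin R(a_w)$. Call $w$ open in that case. Since $s_w$ does not neutralize $S$, at least one of the $|S|^2$ keys makes $w$ open. So for any fixed $s$ that uses only maps of $\Phi_S$ on hidden wires, these wires behave as $H$ does under a $\delta$-pattern.

*Exit chain.* The identity does not neutralize $S$, so there are $a,b\in S$ with $b\notin R(a)$. Add wires $e_1,\dots,e_m$. The wire $e_j$ computes $b$ if the $j$th wire of the last bundle is read as 0 and, when $j>1$, the wire $e_{j-1}$ delivers $b$. Otherwise it computes $a$.

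Suppose all maps on the exit chain are in $\Phi_S$. Then a wire that computes $a$ cannot deliver $b$. So if any wire of the last bundle is read as 1, then $e_m$ computes $a$. By Lemma 5, under a good pattern $e_m$ delivers what it would deliver if every wire of the last bundle were read as $F(x)$.

*Guard chain.* Let $v_1,\dots,v_M$ be the hidden and exit wires. Add wires $u_0,\dots,u_M$, where $u_M$ is the output. The wire $u_0$ computes 0 if $e_m$ delivers $b$, and 1 otherwise. For $j\ge1$, the parents of $u_j$ are $u_{j-1}$, $v_j$ and the parents of $v_j$. Its gate recomputes the value $c$ that $v_j$ computed. It copies $u_{j-1}$ if $v_j$ delivers a value in $R(c)$, and computes 0 otherwise. The fan-in is at most $|S|^2+3$.

The value $c$ always lies in $S$. A map that sends $c$ into $R(c)$ agrees at $c$ with a member of $\Phi_S$, and so belongs to $\Phi_S$. Thus the check at $u_j$ passes if and only if $s_{v_j}\in\Phi_S$. Its outcome depends on neither the keys nor the data.

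*Correctness.* When all wires are free, every check passes, and the pattern is good except with probability $2^{-\lambda-1}$. If it is good, then $C(x)=F(x)$ for all $x$.

*Simulation.* Given $(x,s)$, the simulator determines from $s$ which checks fail. If the last failing check is at $u_j$, then $u_j$ computes 0 and the later guards copy. The simulator obtains the exact output from the maps on $u_j,\dots,u_M$. If no check fails, it asks for $F(x)$ and evaluates the two chains as though every wire of the last bundle were read as $F(x)$. This is correct whenever the pattern is good.

Fix the learner's random choices. The simulator never sees the keys, so the $q$ experiments of the simulated run are fixed independently of them. Each is answered correctly except with probability $2^{-\lambda}$ over the keys. If all are answered correctly, the real run is identical to the simulated one. □

### 4.3 Unreliable knockouts

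When the failures come from the experiment itself, no keys are needed. However, the exit chain is not a De Morgan circuit, so we use the tail in its place.

**Theorem 7.** *If $k\ge2$ and $\delta>1/k$ are constants, then $\delta$-unreliable knockouts are useless for ordered De Morgan circuits of fan-in $k$.*

*Proof.* The compiler outputs $H$, followed by a fixed OR tree on the last bundle. This circuit computes $F$. In any experiment each gate is open with probability $\delta$ or 1, so we have a $\delta$-pattern. The tail and the final tree do not depend on $F$. The simulator asks for $F(x)$, feeds $m$ copies of it to the tail, and evaluates the tail and the final tree with random failures.

Couple the real and simulated experiments so that they have the same failures there. Call a tail bundle *clean* if each of its $m$ collectors is complete or dead. By Lemma 4 the tail bundles are clean independently, each with probability at least $1/2$. So except with probability $2^{-\lambda}$, the pattern is good and some tail bundle is clean.

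In that event, in both experiments, the bundle preceding the clean one contains a 1 exactly when $F(x)=1$. The clean bundle therefore delivers $F(x)$ on its complete collectors and 0 on its dead ones. From there on, the two experiments agree. Summing over the $q$ experiments completes the proof. □

## 5 Learning ordered circuits

As in [5], we use counterexamples to eliminate candidate descriptions of gates. The new difficulty is that a decisive repertoire may be unable to force a wire to any particular value. So we keep track of sets of possible values, and we trace an error backward until it can be charged to one candidate.

A *rule* is a tuple $(w,A,y,b)$, where $w$ is a wire, $A$ is a set of at most $k$ inputs and other wires, $y\in\Sigma^A$ and $b\in\Sigma$. The rule is *true* if $A$ consists of parents of $w$, and $w$ computes $b$ whenever the members of $A$ deliver $y$. There are at most
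$$L=N(n+N)^k|\Sigma|^{k+1}$$
rules. In this section the learner keeps a set $\mathcal R$ of rules, initially all those in which $A$ precedes $w$. It will never delete a true rule.

### 5.1 The hypothesis

Let $\Phi$ be decisive, and fix a neutralizer $\varphi_S$ for each nonempty $S$. The hypothesis is Algorithm 1.

**Algorithm 1** Predicting with sets

INPUT: $x$ and $\mathcal R$.

1. For each input $p$, let $K_p=\{x_p\}$.
2. For $w=w_1,\dots,w_N$:
   - Let $S_w$ be the set of $b$ for which $\mathcal R$ has a rule $(w,A,y,b)$ with $y_p\in K_p$ for all $p\in A$.
   - Let $K_w=\varphi_{S_w}(S_w)$.
3. Return the first element of $K_{w_N}$.

The true rules ensure that these sets are nonempty. Fix $x$, and write $\Phi_w$ for $\Phi_{S_w}$. We call $\varphi_{S_w}$ the *standard map* of $w$. By the definition of a neutralizer,
$$K_w\subseteq\{\varphi(a):\varphi\in\Phi_w\}\quad\text{for every }a\in S_w.\tag{1}$$

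**Lemma 8.** *Consider an experiment on $x$ in which every wire $p$ before $w$ either has its standard map or delivers a value in $K_p$. Then $w$ computes a value in $S_w$.*

*Proof.* We use induction on $w$. An earlier wire $p$ with its standard map computes a value in $S_p$, and so delivers one in $K_p$. Hence every parent $p$ of $w$ delivers a value in $K_p$. The true rule for these values puts the value computed by $w$ in $S_w$. □

### 5.2 Alarms

An *alarm at $w$* consists of an assignment $s$ that is standard on all wires before $w$, a value $b\in S_w$, and maps $\varphi,\psi\in\Phi$, such that
$$\varphi(b)=\psi(b)\qquad\text{and}\qquad C(x,s|_{w=\varphi})\ne C(x,s|_{w=\psi}).$$
The maps on wires after $w$ are unrestricted.

Suppose $s$ is standard before $w$, and $C(x,s|_{w=\varphi})$ is not constant over $\varphi\in\Phi_w$. Since $\Phi_w$ is connected, two $S_w$-linked maps give different outputs. So $|\Phi|$ experiments find an alarm at $w$.

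**Lemma 9.** *If $x$ is a counterexample, then $N|\Phi|$ experiments find an alarm.*

*Proof.* Let $s^i$ be standard on $w_1,\dots,w_i$ and free elsewhere. For each $i$, try every map of $\Phi_{w_i}$ on $w_i$ in $s^{i-1}$, and suppose that this gives no alarm. Both the identity and the standard map lie in $\Phi_{w_i}$, so
$$C(x)=C(x,s^0)=\dots=C(x,s^{N-1}).$$
This common value $u$ is what $w_N$ computes in $s^{N-1}$, and $u\in S_{w_N}$ by Lemma 8. There is no alarm at the output wire, so every map in $\Phi_{w_N}$ fixes $u$. By (1), $K_{w_N}=\{u\}$. The hypothesis therefore returns $C(x)$, a contradiction. □

**Lemma 10.** *Given an alarm at $w$, at most $2|\Phi|^k+|\Phi|$ experiments find either an alarm at an earlier wire or a rule in $\mathcal R$ that is not true.*

*Proof.* Let the alarm be $(s,b,\varphi,\psi)$, and let $(w,A,y,b)$ be a rule that put $b$ in $S_w$. Let $p_1,\dots,p_j$ be the wires in $A$, in order. Call $s|_{w=\varphi}$ and $s|_{w=\psi}$ the two *bases*. A *variant* of a base changes the map on each $p_i$ to an arbitrary member of $\Phi_{p_i}$. We query all variants of both bases.

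Suppose that some variant has a different output from its base. Pass from the base to the variant by changing $p_j,p_{j-1},\dots,p_1$ in that order. Some change, say at $p_i$, alters the output. At that moment every wire before $p_i$ is still standard, and the old and new maps on $p_i$ both lie in $\Phi_{p_i}$. We obtain an alarm at $p_i$.

Suppose instead that every variant has the output of its base. We show that the rule is not true. Choose maps for $p_1,\dots,p_j$ in turn, so that each $p_i$ delivers $y_{p_i}$. This is possible for the following reason. Once $p_1,\dots,p_{i-1}$ deliver their prescribed values, Lemma 8 shows that $p_i$ computes some $a\in S_{p_i}$. Since $y_{p_i}\in K_{p_i}$, (1) gives a map in $\Phi_{p_i}$ that sends $a$ to $y_{p_i}$. The inputs in $A$ already deliver their prescribed values.

These choices do not depend on the map on $w$, so they define a variant of each base. If the rule were true, $w$ would compute $b$ in both variants and deliver $\varphi(b)=\psi(b)$. The two variants would then have the same output. But their outputs are those of the bases, which differ.

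The learner does not need to know which variants these are. It is enough that it has queried them all. □

After a counterexample, the learner applies Lemma 9 and then applies Lemma 10 at most $N$ times. It deletes the rule it finds. This proves the following theorem, and with Theorem 6 it proves Theorem 2.

**Theorem 11.** *If $\Phi$ is decisive and $k$ is constant, then ordered circuits of fan-in $k$ are exactly learnable in polynomial time with $\Phi$-experiments. The learner receives at most $L$ counterexamples and makes $O(N|\Phi|^k)$ experiments after each.*

## 6 Learning without an order

Suppose now that no order is given, and that the learner can inject every symbol except possibly one, which we call 1. In the Boolean case these injections are knockouts.

The learner cannot force a wire to 1, so it presumes that every free wire delivers 1. The presumption may be false, and a true rule may then appear to be wrong. We therefore postpone a rule that causes an error, rather than delete it. This resembles the demotion of rules in on-line learning of decision lists [7].

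We use only rules with $b\ne1$. Each has a *level*, initially 1, and is discarded if its level exceeds $N$. The hypothesis is Algorithm 2, with ties broken in a fixed way.

**Algorithm 2** Predicting with levels

INPUT: $x$ and the rules with their levels.

1. Let $v_p=x_p$ for each input $p$. Make every wire $w$ free, with $v_w=1$.
2. Call a rule $(w,A,y,b)$ *applicable* if $w$ is free and $v_p=y_p$ for all $p\in A$. While some rule is applicable, choose one of lowest level, mark $w$ as injected with $b$, and set $v_w=b$.
3. Return $v_{w_N}$.

The algorithm makes no queries. It describes a sequence of at most $N+1$ experiments $s^0,s^1,\dots,s^m$ on $x$, each with one more injection than the last.

**Lemma 12.** *Suppose no true rule has been discarded. Let $D$ be a set of wires that contains every wire that is a parent of one of its members. If at some moment no true rule for a wire of $D$ is applicable, then in the current experiment every $w\in D$ delivers $v_w$.*

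*Proof.* We use induction along a topological order of the target. An injected wire $w$ delivers $v_w$. The parents of a free wire $w\in D$ deliver their values under $v$. If $w$ computed some $b\ne1$, a true rule for $w$ would be applicable. So it computes and delivers 1. □

Let $x$ be a counterexample. Lemma 12, applied to all wires at the end of the loop, shows that $C(x,s^m)$ equals the prediction. On the other hand, $C(x,s^0)=C(x)$ does not. Binary search finds $i$ with $C(x,s^{i-1})\ne C(x,s^i)$. The learner raises by one the level of the rule used at step $i$.

Let $d(w)\le N$ be the number of wires on a longest path of the target that ends at $w$.

**Lemma 13.** *The level of a true rule for $w$ never exceeds $d(w)$.*

*Proof.* Consider the first violation. A true rule $(w,A,y,b)$ of level $d(w)$ was used at step $i$, and that step changed the output. Every true rule for a proper ancestor $p$ of $w$ had level at most $d(p)<d(w)$. None of these was applicable, since the algorithm chooses a rule of lowest level.

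By Lemma 12, applied to the proper ancestors of $w$, the members of $A$ deliver $y$ in $s^{i-1}$. So $w$ already computes $b$, and injecting $b$ cannot change the output. This is a contradiction. □

Thus no true rule is discarded, and there are at most $NL$ counterexamples.

The proof uses the bound on fan-in only to ensure that whenever a gate computes a value other than 1, some true rule with $|A|\le k$ says so. For Boolean circuits this holds for every gate that computes a $k$-CNF formula, however many parents it has, because a falsified clause gives such a rule.

**Theorem 14.** *Let $k$ be constant, and suppose the learner can inject all symbols but one. Then circuits of fan-in $k$ are exactly learnable in polynomial time, with no order given. The learner receives at most $NL$ counterexamples and makes $O(\log N)$ experiments after each.*

*With knockouts, the same holds for Boolean circuits whose gates are $k$-CNF formulas. In particular it holds for AND/NOR/NOT circuits of unbounded fan-in and depth.*

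Theorem 14, Theorem 6 and Proposition 3 give the following.

**Corollary 15.** *Theorem 2 holds with no order given for every Boolean repertoire, and for every repertoire that consists of the identity and constant maps.*

## 7 Learning with unreliable injections

Fix $k\ge2$ and $\delta<1/k$. No order is given. We treat two settings together.

- In setting (a), the target is any circuit of fan-in $k$, every value may be injected, and all rules are used.
- In setting (b), the target is a De Morgan circuit of fan-in $k$, and only knockouts are available. We use only rules with $b=0$ and with $y_p=0$ for every wire $p\in A$.

The learner keeps a set of rules that includes all true rules of the permitted form. On input $x$, the hypothesis assigns values to wires one *step* at a time. A step takes the first rule $(w,A,y,b)$ such that $w$ is unassigned and each $p\in A$ is an input with value $y_p$ or a wire already assigned $y_p$. It assigns $b$ to $w$. As soon as the output wire is assigned, the hypothesis returns its value. If no step is possible before that, it returns 1.

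In setting (a), the true rules guarantee that the output wire is assigned. In setting (b), suppose the process runs out of steps. By induction, it has assigned every wire that has value 0 when all wires are free. Indeed, by monotonicity, the input parents and the zero-valued parents of such a wire give a true rule. So the answer 1 is correct.

Hence, on a counterexample $x$, there are steps $1,\dots,m$, and the last assigns a wrong value to the output wire. We will show how to find a step whose rule is not true.

In the analysis, a step may be *free* (its wire is left alone), *attempted* (its value is injected unreliably) or *forced* (its value is injected without failure). Let $A_j$ be the set of earlier steps whose wires occur in the set $A$ of step $j$.

A *cluster* of step $i$ is a set $T$ of steps containing $i$, in which every other member lies in $A_j$ for some $j\in T$. Its boundary is $\partial T=(\bigcup_{j\in T}A_j)\setminus T$. For $U\subseteq T$, let $Q_T(U)$ be the probability that the output differs from the prediction when

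- the steps in $\partial T\cup U$ are forced,
- the steps before $i$ that are outside $T\cup\partial T$ are attempted, and
- all other wires are free.

A *test for step $j$* is a difference $Q_T(U)-Q_T(U\cup\{j\})$, where $j\in T\setminus U$ and $U$ contains every member of $T$ earlier than $j$. Let
$$t=\left\lceil\frac{k\ln 2N}{2(1-k\delta)^2}\right\rceil.$$

**Lemma 16.** *Every test for a step whose rule is true has value 0. On a counterexample, some test with $|T|\le t$ has absolute value at least $1/(4Nt)$.*

*Proof.* In a test for $j$, all steps in $A_j$ are forced. If the rule of step $j$ is true, its wire computes the assigned value whichever other attempts fail. Forcing it changes nothing.

For the second claim, let $P_i$ be the probability that the output differs from the prediction when steps $1,\dots,i$ are attempted and the rest are free. Then $P_0=1$ and $P_m\le\delta$. Let $\Delta_i$ be the decrease in $P_{i-1}$ caused by forcing step $i$. We have $P_{i-1}-P_i=(1-\delta)\Delta_i$, so $\Delta_i\ge1/N$ for some $i$.

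Attempt the steps before $i$, and grow a random cluster from $i$ as follows. For each member $j$ in turn, examine the steps in $A_j$, and add those whose attempts failed. The result is $T$ exactly when the attempts in $T\setminus\{i\}$ fail and those in $\partial T$ succeed. The other attempts are independent of this event. Hence
$$\Delta_i=\sum_T\Pr[T]\,\bigl(Q_T(\emptyset)-Q_T(\{i\})\bigr).$$

If the cluster has more than $t$ members, then processing the first $t$ examines at most $kt$ attempts and finds at least $t$ failures. By Hoeffding's inequality, this has probability at most $\exp(-2t(1-k\delta)^2/k)\le1/(2N)$. So some $T$ with $|T|\le t$ has
$$Q_T(\emptyset)-Q_T(\{i\})\ge1/(2N).$$

Starting from $U=\emptyset$, and again from $U=\{i\}$, add the missing members of $T$ in increasing order until $U=T$. This expresses the difference above as a signed sum of fewer than $2t$ tests. One of them has the required size. □

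The learner cannot force a step, but it can estimate the effect of doing so. With the other wires treated in any fixed way, output probabilities satisfy
$$\text{forced}=\frac{\text{attempted}-\delta\cdot\text{free}}{1-\delta}.$$
Signed combinations of this kind are also used in quantum error mitigation [17].

When $|T|\le t$, at most $(k+1)t$ steps are forced. So $Q_T(U)$ is a linear combination of the output probabilities of at most $2^{(k+1)t}$ real experiments. Since $\delta<1/2$, the absolute values of the coefficients sum to at most $3^{(k+1)t}$. Each step has at most $2^{kt}$ clusters of size at most $t$, and they can be listed by running the growth process on all outcomes of $kt$ attempts. Because $t=O(\log N)$, all these quantities are polynomial in $N$, as is the number of tests.

The learner estimates every test with $|T|\le t$ to within $1/(10Nt)$. It deletes the rule of each step that has a test whose estimate exceeds $1/(8Nt)$ in absolute value. By Hoeffding's inequality, polynomially many repetitions make all estimates accurate for $L$ counterexamples, except with probability $\eta$. By Lemma 16, each counterexample then deletes at least one rule, and no true rule is deleted.

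**Theorem 17.** *Fix $k\ge2$ and a known $\delta<1/k$. With no order given, the following classes are exactly learnable with probability at least $1-\eta$, in time polynomial in $n$, $N$ and $\log(1/\eta)$:*

1. *circuits of fan-in $k$, using $\delta$-unreliable injections of all values;*
2. *De Morgan circuits of fan-in $k$, using $\delta$-unreliable knockouts.*

By Theorem 7 and Proposition 1, the constant $1/k$ in the second part cannot be increased if one-way functions exist.

## 8 Learning synchronous circuits with cycles

In the synchronous model of [5], the parent relation may have cycles and time is discrete. The learner chooses the values of all wires at time 0. At each later time, every wire applies its gate to the values delivered at the preceding time, and the learner applies a map from $\Phi$ to the result. The maps may vary with time.

The target function takes an initial state and a horizon $T\ge1$ to the value of $w_N$ at time $T$ when all wires are free. A counterexample is an initial state together with a horizon. With injections of all values, such circuits are learnable without counterexamples [5]. With counterexamples, any decisive repertoire will do.

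**Theorem 18.** *If $\Phi$ is decisive and $k$ is constant, then synchronous circuits of fan-in $k$ are exactly learnable with $\Phi$-experiments. The learner receives $O(N^{k+1})$ counterexamples. Its running time is polynomial in $N$ and the largest horizon of a counterexample.*

*Proof.* Unroll the circuit for $T$ steps. The result is an ordered circuit whose inputs are the initial state and whose $NT$ wires are listed by time. Keep one set of rules $(w,A,y,b)$, where $A$ is any set of at most $k$ wires, possibly including $w$. Let each rule stand for all its copies between consecutive times. There are $O(N^{k+1})$ rules.

The hypothesis runs Algorithm 1 on the unrolled circuit. Given a counterexample, Lemmas 9 and 10 find a copy of a rule that is not true. All copies of a wire have the same gate, so the rule itself is not true, and we delete it at all times. □
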